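# Explanations That Are Consistent and True to the Data: A Sharp Threshold for Gaussian and Ising Features

Claude

*Autonomous unpublished manuscript*

**One sentence summary:** For known Gaussian and Ising feature distributions, locally accurate and consistent explanations can be made stable in every dimension when the total coupling per feature stays below one, and in general not when it exceeds one.

## Abstract

An explanation of a prediction should add up to that prediction. It should be *consistent*: strengthening a feature's effect in every context must not lower its credit. It should also be *true to the data*: models that nearly agree on the data should receive nearly the same explanations. With dependent features, interventional SHAP loses the third property and conditional SHAP loses the second. We study when all three can hold, for a known feature distribution and with bounds that do not depend on the number of features. 1) On finite feature spaces, every method with the first two properties, even a nonlinear one, is matched in stability by a rule for ordering the features. 2) For Gaussian and Ising features there is a sharp threshold. If each feature's absolute couplings sum to at most $\alpha<1$, a simple ordering algorithm has all three properties for every bounded model. For every $\alpha>1$ there are distributions on which no method has them. 3) For any positive density whose conditional associations, measured by Yule's $Q$, sum to less than one per feature, one sample can be turned into an independent one, a feature at a time, so that at every fixed time the hybrid has exactly the data distribution. Mean squared explanation error is then at most a constant times mean squared prediction error.

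## 1 Introduction

TreeExplainer, due to Lundberg et al. [1], made Shapley values [2] practical for tree ensembles. The case for it rests on *consistency*, a guarantee that earlier tree heuristics lack. Dependent features complicate that case. TreeExplainer has one mode that approximates conditional expectations and another that treats features as independent. Its benchmark meets the same difficulty: the metrics that avoid unrealistic inputs also reward giving credit to correlated features.

Later work described this as a choice between being true to the model and being true to the data [3]. Conditional SHAP credits features that the model never reads [4, 5]. Interventional SHAP evaluates the model on *hybrids* of the explained sample and a background sample, so it can be controlled by the model's behavior on inputs that almost never occur [6, 8]. The conflict has been called a basic flaw of these explanations [7], and removing it is posed as future work in [3].

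Here we ask whether any method can keep consistency and also be true to the data. The answer depends on a freedom that SHAP leaves unused. The order in which features are exchanged may depend on the two samples being compared. This leads to three results.

1. *Choosing an order is all that a consistent method can usefully do.* On finite feature spaces, the best achievable stability is determined, within a factor of three, by how well some ordering rule avoids improbable hybrids (Theorem 1).

2. *For Gaussian and Ising features, the threshold is total coupling one.* Below it, exchanging random clusters of features is stable in every dimension (Theorem 2). Above it, there are distributions on which every locally accurate and consistent method is unstable (Theorem 3).

3. *Under weak dependence of any form, hybrids can be exactly realistic.* This holds for positive densities, including those with higher-order interactions, under a bound on conditional odds ratios. It gives a linear bound on explanation error (Theorem 4).

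Both new methods return the SHAP values when the features are independent.

## 2 Results

We measure how far a method $\phi$ is from being true to the data distribution $\mu$ by its *sensitivity*

$$\omega_\phi(\delta)=\sup\Big\{\max_i E\,|\phi_i(f,X)-\phi_i(g,X)|\ :\ \|f-g\|_\infty\le1,\ \ E|f(X)-g(X)|\le\delta\Big\},\tag{1}$$

where $X\sim\mu$. A method is *stable* on a family of distributions if $\omega_\phi(\delta)\to0$ as $\delta\to0$, uniformly over the family and hence over the number of features $M$.

### 2.1 Current methods fail under arbitrarily weak dependence

Let unbiased $\pm1$ features come in independent pairs, with any fixed correlation $\rho\in(0,1)$ inside each pair. For the model $f(x)=x_1$, conditional SHAP assigns $\rho x_2/2$ to the unused feature $x_2$, which violates consistency. Interventional SHAP has $\omega(e^{-cM})\ge 1/4-o(1)$ (Methods 4). So an exponentially small average change in predictions can move an attribution by a constant. Path-dependent Tree SHAP can give different explanations to two trees that compute the same function [10], which consistency also forbids.

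### 2.2 Consistent explanations reduce to ordering rules

To explain $x$, draw a background sample $z\sim\mu$. Replace the features of $x$ by those of $z$ one at a time, and credit each feature with the resulting drop in the output. Whatever the order, the average is locally accurate and consistent. A uniformly random order gives interventional SHAP.

Theorem 1 gives a converse for finite feature spaces, which include the bins defined by any finite set of tree splits. For every locally accurate and consistent method, some ordering rule has sensitivity that is no larger. The question is therefore whether two typical samples can be joined by single exchanges without passing through an improbable region.

### 2.3 Cluster orderings are stable below the threshold

For Gaussian features let $J_{jk}$ be the partial correlations. For Ising features, meaning $\pm1$ features with pairwise interactions and arbitrary biases, let $J_{jk}$ be the couplings. The *total coupling* is

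$$\alpha=\max_j\sum_{k\ne j}|J_{jk}|.$$

When $\alpha<1$, we link features at random according to $x-z$ and exchange each linked cluster consecutively. Between clusters, the hybrid is a sample from $\mu$. We show that the clusters are small enough for the remaining hybrids to be nearly realistic. This gives $\omega(\delta)\le5\delta^{\gamma}$, with $\gamma>0$ depending only on $\alpha$ (Methods 3).

The condition allows strong correlation. A ring of Gaussian features with partial correlation $0.49$ between neighbors satisfies it, and neighbors then have correlation above $0.8$.

### 2.4 No consistent method is stable above the threshold

The family of Gaussian distributions with $\alpha\le\alpha_0$ has a stable, locally accurate and consistent method **if and only if $\alpha_0<1$**. For Ising distributions such a method exists if $\alpha_0<1$ and does not exist if $\alpha_0>1$ (Methods 4). The lower bounds assume neither linearity, symmetry nor efficient computation, and they need only tree models, of unrestricted size.

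The obstruction is not just near-collinearity. It also occurs for sparse Gaussian models with bounded condition number, in which some features are noisy sums of two others.

### 2.5 Weak dependence permits exactly realistic hybrids

For a general positive density, let $\mathrm{OR}_{ij}$ be the largest conditional odds ratio between features $i$ and $j$. Yule's coefficient of association is $Q_{ij}=(\mathrm{OR}_{ij}-1)/(\mathrm{OR}_{ij}+1)$. Suppose that $Q=\max_i\sum_{j\ne i}Q_{ij}<1$. Then the exchanges can be scheduled in the interval $[0,1]$ so that the hybrid at every fixed time has law $\mu$. The resulting method satisfies

$$E\big(\phi_i(f,X)-\phi_i(g,X)\big)^2\le\frac{4}{1-Q}\,E\big(f(X)-g(X)\big)^2$$

for all bounded models $f,g$ (Methods 5).

Take $g$ to be the true regression function, assumed bounded. A feature that $g$ ignores then receives mean squared credit at most $4/(1-Q)$ times the excess squared loss of $f$. The simulations in [1, Section 2.2] suggest that reducing model bias reduces the credit given to irrelevant features. For this method and these distributions, accurate prediction guarantees that such credit is small.

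## 3 Discussion

Consistency and fidelity to the data are compatible over a substantial range of dependence, and for the Gaussian and Ising families that range ends at total coupling one. Inside it, interventional SHAP can be repaired by changing only the order of the exchanges. On the distributions of Theorem 3, one of the properties has to be given up.

The results have limits. The methods use the feature distribution, and we do not analyze the cost of estimating it. Their values are averages that are computed by sampling. The exponent in Theorem 2 is small and has not been optimized. The threshold concerns whole families, so a particular distribution with $\alpha>1$ may still admit a stable method. We leave open the Ising family at $\alpha_0=1$, and dense couplings with small spectral norm but large row sums.

# Methods

## Methods 1 Previous approaches

Miroshnikov et al. [8] show that conditional Shapley values are continuous in $L^2(\mu)$ and that interventional ones need not be. They recover continuity by explaining independent groups of features. Lin et al. [9] bound the effect of model perturbations on removal-based attributions. Other proposals alter the set function to suppress inputs of low density [11, 12], or restrict the orderings using causal knowledge [13]. Caraker et al. [14] prove an impossibility theorem for feature *rankings* under collinearity. We know of no earlier threshold for the existence of consistent and stable attributions to individual features.

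Several of our tools are classical.

- The flow argument in Theorem 1 follows Weber's theory of random-order values [16].
- Exchanging clusters consecutively gives an Owen value [17], here for a random partition.
- Paths of hybrids and their complements come from the canonical paths of Jerrum and Sinclair [18]. Morris and Sinclair [19] used orders that depend on the endpoints.
- The links in Algorithm 1 are the Edwards–Sokal coupling [20] applied to two copies of the distribution. Such clusters appear for Ising models in [21] and for Gaussian and related fields in [22, 23].
- Methods 5 uses Dobrushin's contraction argument [24].

We prove the cluster tail bounds that we need, for couplings of either sign on arbitrary graphs.

## Methods 2 Properties and ordering rules

Let $\mathcal X=\prod_{i=1}^M\mathcal X_i$, where each $\mathcal X_i$ is a closed subset of $\mathbb R$, possibly finite. A *model* is a bounded measurable function on $\mathcal X$. A *method* assigns $\mu$-integrable attributions $\phi_i(f,\cdot)$ to each model, and may depend on $\mu$ in any way. We write $(x_i,y_{-i})$ for $y$ with its $i$th entry replaced by $x_i$. Throughout, $X$ and $Z$ are independent samples from $\mu$.

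**Property 1 (Local accuracy).** $\sum_i\phi_i(f,x)=f(x)-Ef(Z)$.

**Property 2 (Consistency).** If $f'(x_i,y_{-i})-f'(y)\ge f(x_i,y_{-i})-f(y)$ for all $y\in\mathcal X$, then $\phi_i(f',x)\ge\phi_i(f,x)$.

**Property 3 (Missingness).** If $f$ does not depend on feature $i$, then $\phi_i(f,x)=0$.

In [1] these properties are stated relative to a chosen set function $f_x(S)$. Here they are stated for the model itself. The hypothesis of Property 2 is the one in [1], imposed on the set function $f(x_S,z_{\bar S})$ for every background sample $z$. So any method that is consistent in the sense of [1] for the interventional set function has Property 2.

Our methods do not conflict with the uniqueness of Shapley values. That theorem fixes one set function, and it also needs a symmetry axiom [15], since any fixed order satisfies the three properties listed in [1].

An *ordering rule* assigns to each pair $(x,z)$ a random order of the features. Start from $X$ and switch the features to their values in $Z$ in this order. Let $Y^{i-}$ and $Y^{i+}$ be the hybrids just before and just after feature $i$ is switched. The rule defines the method

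$$\phi_i(f,x)=E\big[f(Y^{i-})-f(Y^{i+})\mid X=x\big].\tag{2}$$

Its *exposure* to improbable inputs is

$$e(\delta)=\max_i\ \sup_{0\le b\le1,\ Eb(X)\le\delta}E\Big[1\{X_i\ne Z_i\}\big(b(Y^{i-})+b(Y^{i+})\big)\Big].$$

**Theorem 1.**

(a) Every ordering rule satisfies Properties 1–3 and $\omega(\delta)\le e(\delta)$.

(b) If $\mathcal X$ is finite, every ordering rule also satisfies $\omega(\delta)\ge e(\delta)/3$. Moreover, for all $i$ and all $0\le b\le1$,

$$E\big[1\{X_i\ne Z_i\}\,b(Y^{i-})\big]\le\omega\big(Eb(X)\big).\tag{3}$$

(c) If $\mathcal X$ is finite and $\phi$ is any method with Properties 1 and 2, then some ordering rule has $\omega(\delta)\le\omega_\phi(\delta)$ for all $\delta$.

*Proof.* (a) The differences in (2) telescope, and $Y^{i-}=(X_i,Y^{i+}_{-i})$. This gives Properties 1–3. The method is linear in $f$, and the two hybrids coincide when $X_i=Z_i$. Taking $b=|f-g|$ gives the bound.

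(b) Let $\chi$ assign independent fair signs to the elements of $\mathcal X_i$, and put $h(y)=\chi(y_i)b(y)$. Averaging over $\chi$,

$$E_\chi\Big[\chi(X_i)\big(h(Y^{i-})-h(Y^{i+})\big)\Big]=1\{X_i\ne Z_i\}\,b(Y^{i-}).$$

So the left side of (3) equals $E_\chi E[\chi(X_i)\phi_i(h,X)]$. Since $|h|=b$, this is at most $\omega(Eb)$. The corresponding term for $Y^{i+}$ differs from it by $E\phi_i(b,X)$, so it is at most $2\omega(Eb)$.

(c) *The method is Lipschitz.* Fix $x$ and $i$, and let $u(y)=1\{y_i=x_i\}$. For a constant $c$ and $j\ne i$, Property 2 applied in both directions gives $\phi_j(f+cu,x)=\phi_j(f,x)$. Property 1 then gives

$$\phi_i(f+cu,x)=\phi_i(f,x)+c(1-Eu).$$

With $c=2\|h\|_\infty$, Property 2 places $\phi_i(f+h,x)$ between $\phi_i(f-cu,x)$ and $\phi_i(f+cu,x)$. Hence $|\phi_i(f+h,x)-\phi_i(f,x)|\le2\|h\|_\infty$.

*Averaging makes it linear.* Let $F_R$ be uniform on the cube $[-R,R]^{\mathcal X}$ of models, and set

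$$\Lambda^R_i(h,x)=E[\phi_i(F_R+h,x)-\phi_i(F_R,x)].$$

These maps are uniformly Lipschitz and vanish at $h=0$. Along a subsequence $R\to\infty$ they therefore converge to a Lipschitz map $\Lambda$.

The function $\psi(f)=\phi_i(f+h',x)-\phi_i(f,x)$ is bounded, and

$$\Lambda_i^R(h+h',x)-\Lambda_i^R(h,x)-\Lambda_i^R(h',x)=E\psi(F_R+h)-E\psi(F_R).$$

The right side tends to zero, because the total variation distance between $F_R+h$ and $F_R$ does. So $\Lambda$ is additive and continuous, hence linear. It inherits Properties 1 and 2, and $\omega_\Lambda\le\omega_\phi$ by Jensen's inequality.

*A linear method is an ordering rule.* By Property 2 and Farkas' lemma, there are weights $w_x(i,y)\ge0$ with

$$\Lambda_i(h,x)=\sum_{y:\,y_i\ne x_i}w_x(i,y)\big[h(x_i,y_{-i})-h(y)\big].$$

Regard $w_x(i,y)$ as a flow on the arc from $(x_i,y_{-i})$ to $y$. Each arc increases the Hamming distance from $x$, so there are no cycles. By Property 1, the net outflow at $y$ is $1\{y=x\}-\mu(y)$.

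The flow therefore decomposes into a random directed path from $x$ whose endpoint has law $\mu$. Such a path changes each feature at most once. Condition on its endpoint $z$ and append the unchanged features. The result is an ordering rule whose method is $\Lambda$. ∎

## Methods 3 Cluster ordering

Suppose that $\mu$ has density proportional to $\exp\big(\sum_{j<k}J_{jk}x_jx_k\big)$ with respect to a product measure, where $J$ is symmetric with zero diagonal. We consider two cases.

- *Gaussian:* each factor of the product measure is standard normal. Every nondegenerate Gaussian has this form after centering and rescaling its features, and $J$ then holds the partial correlations.
- *Ising:* each factor is an arbitrary distribution on $\{-1,1\}$.

**Algorithm 1** (cluster ordering for $x$ and $z$).

1. For each pair $j<k$, compute $t=J_{jk}(x_j-z_j)(x_k-z_k)$. If $t>0$, link $j$ and $k$ independently with probability $1-e^{-t}$.
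2. Put the connected components, called *clusters*, in uniformly random order.
3. Within each cluster, put the features in uniformly random order.

**Theorem 2.** Let $\mu$ be Gaussian or Ising with $\max_j\sum_k|J_{jk}|\le\alpha<1$. The method defined by Algorithm 1 has Properties 1–3, equals SHAP when $J=0$, and satisfies

$$\omega(\delta)\le5\,\delta^{\gamma},\qquad\gamma=10^{-4}(1-\alpha)^3,\qquad 0<\delta\le1.$$

The bound also holds when the observed features are coordinatewise functions of such a vector, as in a Gaussian copula. One draws the underlying vectors given the two observed samples and then runs Algorithm 1.

**Complexity analysis.** One ordering takes $O(M^2)$ time and at most $M+1$ model evaluations. The model may be any bounded function, including a bounded loss of a tree ensemble. An average over finitely many background samples and orderings, drawn independently of the model, has Properties 1–3 exactly, with the background mean as base value.

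### Methods 3.1 Small clusters give realistic hybrids

Put $s=(X+Z)/\sqrt2$, $d=(X-Z)/\sqrt2$, $r_j=|d_j|$ and $\kappa_{jk}=|J_{jk}|r_jr_k$. Let $d^S$ be $d$ with its entries in $S$ negated. Switching the features in $S$ produces the hybrid $(s+d^S)/\sqrt2$.

We have $X_jX_k+Z_jZ_k=s_js_k+d_jd_k$. So $(s,d)$ and the set $\Gamma$ of links have joint density proportional to

$$e^{\sum_{j<k}J_{jk}s_js_k}\prod_{jk\notin\Gamma}e^{-\kappa_{jk}}\prod_{jk\in\Gamma}2\sinh(\kappa_{jk})\,1\{J_{jk}d_jd_k>0\},\tag{4}$$

with respect to a product measure that is invariant under negating any $d_j$. Negating $d$ on a union of clusters preserves (4).

Let $C_i$ be the cluster of $i$. Let $W(A)$ be the sum of $\kappa_{jk}$ over pairs with at least one member in $A$.

**Lemma 1.** With $\beta=(1-\alpha)^3/2000$, we have $Ee^{\beta W(C_i)}\le3/2$.

*Proof of Theorem 2 from Lemma 1.* Switching the clusters that precede $C_i$ does not change the law of $(s,d,\Gamma)$. So each of $Y^{i\pm}$ has the law of $Y=(s+d^S)/\sqrt2$, where $S\subseteq C_i$ is drawn from a distribution that depends only on $C_i$.

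Let $P^*(\cdot\mid r)$ link every pair independently with probability $1-e^{-2\kappa_{jk}}$, regardless of signs. Under $P^*$, a set $A$ is at least as likely to be internally connected as under Algorithm 1. The probability under $P^*$ that no link leaves $A$ is at least $e^{-2W(A)}$. Thus

$$P(C_i=A\mid s,d)\le e^{2W(A)}P^*(C_i=A\mid r).$$

For $S\subseteq A$, the substitution $d\mapsto d^S$ preserves $r$ and changes the density of $(s,d)$ by a factor of at most $e^{2W(A)}$. Summing over $A$ and averaging over $S$ gives, for $0\le b\le1$,

$$E\big[b(Y)\,1\{W(C_i)\le w\}\big]\le e^{4w}\sum_AE\big[P^*(C_i=A\mid r)\,b(X)\big]=e^{4w}Eb(X).$$

By Lemma 1, $e(\delta)\le2\big(e^{4w}\delta+\tfrac32e^{-\beta w}\big)$. Choosing $e^{(4+\beta)w}=1/\delta$ gives $e(\delta)\le5\delta^{\beta/(4+\beta)}\le5\delta^\gamma$, and Theorem 1(a) applies. When $J=0$ there are no links, so the order is uniform. ∎

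To prove Lemma 1 we enlarge the family of laws. For a set $U$ of features and $h\in[0,\infty)^U$, let $P_{U,h}$ be the law (4) built on $U$ alone and reweighted by $e^{-\sum_jh_jr_j}$.

Suppose we reveal a cluster $A$ on which $d$ is nonzero, together with $d_A$. The remaining entries of $d$ and the remaining links then follow $P_{U\setminus A,h'}$, where

$$h'_k=h_k+\sum_{l\in A}|J_{kl}|r_l.\tag{5}$$

This can be read off from (4). In the Gaussian case $s$ is independent of $(d,\Gamma)$, and in the Ising case $s$ vanishes on $A$. Write $\varepsilon=1-\alpha$.

### Methods 3.2 Proof of Lemma 1 for Gaussian features

Under $P_{U,h}$, the vector $d$ has density proportional to $\exp\big(-\tfrac12d^\top(I-J_U)d-\sum_jh_j|d_j|\big)$. This density is even and $\varepsilon$-strongly log-concave. Put $L=\varepsilon^{-1/2}$. The concentration inequality for such measures [25] states that every 1-Lipschitz function $g$ satisfies

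$$Ee^{t(g-Eg)}\le e^{L^2t^2/2}\qquad(t\in\mathbb R).\tag{6}$$

In particular $Ed_j^2\le L^2$, so $Er_j\le L$. Define

$$V(A)=\sum_{j\in A}\big(r_j+r_j^2/2\big),\qquad F(A)=e^{\lambda V(A)}-1,$$

$$u(\lambda)=\sup E[r_jF(C_j)],\qquad v(\lambda)=\sup E[F(C_j)],$$

with suprema over $U$, $h$ and $j\in U$. Applying (6) to $\|d\|_2$ shows that $u$ and $v$ are finite for $0\le\lambda<\varepsilon$. They are nonnegative, convex and zero at $\lambda=0$, so they are continuous on that interval.

Sum (4) over the signs of $d$. The density of $(r,\Gamma)$ becomes

$$\varrho(r,\Gamma)\propto e^{-\|r\|^2/2-h\cdot r}\,N(\Gamma)\prod_{jk\notin\Gamma}e^{-\kappa_{jk}}\prod_{jk\in\Gamma}2\sinh\kappa_{jk},$$

where $N(\Gamma)$ counts the sign vectors compatible with all the links. Fix $j$ and put $G(r)=\sum_\Gamma\varrho(r,\Gamma)F(C_j)$. We claim that

$$\frac{\partial G}{\partial r_j}+r_jG\le\sum_\Gamma\varrho\,\Big[\lambda(1+r_j)\big(1+F(C_j)\big)+\sum_k|J_{jk}|\,r_kF(C_k)\big(1+1\{k\notin C_j\}F(C_j)\big)\Big].\tag{7}$$

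Differentiating the leading exponential gives $-(r_j+h_j)G\le-r_jG$. Differentiating $F(C_j)$ gives the first term in the bracket. It remains to differentiate the factor of each pair $jk$. Write $\kappa=\kappa_{jk}$, so that $\partial\kappa/\partial r_j=|J_{jk}|r_k$.

Fix all other links. Let $C$ and $C'$ be the clusters of $j$ and $k$ when $jk$ is unlinked, and sum over the two states of $jk$.

- If $C=C'$, adding the link either preserves $N$ or makes it zero. Up to common factors, the sum is $e^{\kappa}F(C)$ or $e^{-\kappa}F(C)$. In both cases its $\kappa$-derivative is at most its value, which is the weighted value of $F(C_k)$.

- If $C\ne C'$, adding the link halves $N$, and the sum is $e^{-\kappa}F(C)+\sinh(\kappa)F(C\cup C')$. Since $F(C\cup C')=F(C)+F(C')+F(C)F(C')$, its $\kappa$-derivative is
$$\big[e^{-\kappa}F(C')+\sinh(\kappa)F(C\cup C')\big]+e^{-\kappa}F(C)F(C').$$
The bracket is the weighted value of $F(C_k)$. The last term is the weighted value of $1\{k\notin C_j\}F(C_j)F(C_k)$.

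This proves (7). Its right side is nonnegative. Revealing $C_j$ and using (5) gives $E[1\{k\notin C_j\}F(C_j)\,r_kF(C_k)]\le uv$. So the right side of (7) has integral at most

$$T(\lambda)=\lambda(1+L+u+v)+\alpha u+\alpha uv.$$

At $r_j=0$, feature $j$ has no links and $F(\{j\})=0$, so $G=0$ there. Multiply (7) by a function $\psi(r_j)\ge0$ and integrate by parts:

$$E\big[(r_j\psi(r_j)-\psi'(r_j))F(C_j)\big]\le\|\psi\|_\infty T.$$

The choice $\psi=1$ gives $u\le T$. The choice $\psi(r)=2/(1+r)$ has $r\psi-\psi'\ge1$ and gives $v\le2T$. Substituting into the definition of $T$,

$$\varepsilon T\le\lambda(1+L+3T)+2T^2.$$

The value $T=\varepsilon/4$ would force $\varepsilon^2/8\le3L\lambda$, which is false for $\lambda\le\lambda_0=\varepsilon^{5/2}/25$. Since $T$ is continuous and $T(0)=0$, we get $T(\lambda_0)<\varepsilon/4$. Hence

$$Ee^{\lambda_0V(C_i)}\le1+v(\lambda_0)\le3/2.$$

Finally, return to the original law and reveal $C_i=A$ and $d_A$. Pairs inside $A$ contribute at most $\frac12\sum_Ar_j^2$ to $W(A)$. The other pairs contribute $\sum_{k\notin A}h'_kr_k$, where $\|h'\|_1\le\sum_Ar_j$ and $\|h'\|_2^2\le\sum_Ar_j^2$. By (6),

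$$E\big[e^{tW(A)}\mid C_i=A,\,d_A\big]\le\exp\Big(tL\sum_Ar_j+(t+t^2L^2)\sum_A r_j^2/2\Big).$$

For $t=\lambda_0/(2L)=\varepsilon^3/50\ge\beta$, this is at most $e^{\lambda_0V(A)}$. ∎

### Methods 3.3 Proof of Lemma 1 for Ising features

Call feature $j$ *active* if $X_j\ne Z_j$. Only active features have links, and $\kappa_{jk}=2|J_{jk}|$ when both are active. Let $n(A)$ count the active features in $A$. Put

$$F(A)=e^{\lambda n(A)}-1,\qquad u(\lambda)=\sup_{U,h,j}EF(C_j).$$

As before, $u$ is continuous and $u(0)=0$.

Fix $j\in U$. Let $\mathcal G$ record $s_k$ and $r_k$ for all $k\ne j$, and all links not involving $j$. Let $c$ range over the active clusters formed by these links. On each such cluster, $\mathcal G$ determines $d$ up to one overall sign. Define

$$A_c=2\sum_{k\in c}|J_{jk}|,\qquad a_c=2\Big|\sum_{k\in c}J_{jk}\operatorname{sgn}d_k\Big|\le A_c.$$

Let $w$ and $1-w$ be the masses of the $j$th factor of the product measure, and average (4) over the cluster signs. The event that $j$ is active has weight $2w(1-w)e^{-\sqrt2h_j}\prod_c\cosh a_c$. Its complement has weight $w^2e^{t}+(1-w)^2e^{-t}\ge2w(1-w)$ for some real $t$. So the conditional probability $\pi$ that $j$ is active satisfies

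$$\pi\le\frac{\prod_c\cosh a_c}{1+\prod_c\cosh a_c}.$$

Given that $j$ is active, the clusters attach to it independently, with probabilities

$$p_c=1-\frac{e^{-A_c}}{\cosh a_c}\in[\tanh a_c,\ \tanh A_c].$$

Let $e_m$ be the $m$th elementary symmetric polynomial in the numbers $A_cF(c)$. Since $p_c\le A_c$,

$$E[F(C_j)\mid\mathcal G]=\pi\Big(e^\lambda\prod_c\big(1+p_cF(c)\big)-1\Big)\le e^\lambda-1+e^\lambda\Big(\pi\sum_cp_cF(c)+\sum_{m\ge2}e_m\Big).\tag{8}$$

*The linear term.* Fix $c$ and put $y=\frac12\sum_{c'\ne c}A_{c'}p_{c'}$. We claim that

$$\pi p_c\le A_c/2+\pi p_c\,y.\tag{9}$$

This is trivial for $y\ge1$, so assume $y<1$. From $\log\cosh a\le a\tanh a$ we get $\prod_{c'\ne c}\cosh a_{c'}\le e^{2y}$. With $H=\cosh A_c\ge1$, it follows that

$$\pi\le\frac{He^{2y}}{1+He^{2y}}\le e^{y}\frac{H}{1+H}.$$

The second inequality holds because the middle expression has logarithmic derivative at most $1$ in $y$. Hence

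$$\pi p_c(1-y)\le\frac{H\tanh A_c}{1+H}=\tanh(A_c/2)\le A_c/2,$$

which is (9). Multiply (9) by $F(c)$, sum over $c$, and exchange the order of summation:

$$\pi\sum_cp_cF(c)\le\sum_{c'}\frac{A_{c'}}2\Big[F(c')+\sum_{c\ne c'}\pi p_{c'}p_cF(c)\Big]\le\sum_k|J_{jk}|\,E[F(C_k)\mid\mathcal G].$$

For the last step, take $k\in c'$. Then $C_k$ contains $c'$, and it contains $c$ with probability $\pi p_{c'}p_c$. Also, $F$ is superadditive on disjoint sets. The linear term therefore has expectation at most $\alpha u$.

*The higher terms.* Under $P_{U\setminus j,h}$, revealing clusters one after another and using (5) gives

$$E\big[F(C_{k_1})\cdots F(C_{k_m})\,1\{\text{these clusters are distinct}\}\big]\le u^m.$$

So $Ee_m\le(2u)^m/m!$ under that law. The interactions involving $j$ multiply the weight of each configuration by a factor in $[e^{-2},e^2]$. Hence the law of $\mathcal G$ under $P_{U,h}$ is at most $e^4$ times its law under $P_{U\setminus j,h}$. When $u\le1/2$, the higher terms have total expectation at most $e^4(e^{2u}-1-2u)\le164u^2$.

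Take expectations and suprema in (8), and multiply by $e^{-\lambda}\ge1-\lambda$. Whenever $u\le1/2$, this gives

$$\varepsilon u\le\lambda(1+u)+164u^2.$$

The value $u=\varepsilon/400$ violates this inequality for every $\lambda\le\varepsilon^2/1000$. By continuity, $u(\varepsilon^2/1000)<\varepsilon/400$. Since $W(A)\le2n(A)$ and $2\beta\le\varepsilon^2/1000$, the lemma follows. ∎

## Methods 4 Lower bounds for all consistent methods

**Lemma 2.** Divide the range of each feature into finitely many intervals, called bins, so that every resulting cell has positive probability. Let $B$ be a union of cells. Suppose that with probability at least $p$ over $(X,Z)$, every order makes at least $k$ switches that change a bin and start from a hybrid in $B$. Then every method with Properties 1 and 2 has

$$\omega(\mu(B))\ge pk/M.$$

This holds even if the method is defined only for decision trees.

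*Proof.* Every function of the bins is a decision tree. Restrict the method to these functions and average its attributions over each cell. This gives a method on a finite space that has Properties 1 and 2 and no larger sensitivity. Apply Theorem 1(c), and then sum (3) over $i$ with $b=1_B$. ∎

**Theorem 3.** For each sequence of distributions below there is $c>0$ such that, for all large $M$ in the sequence, every method with Properties 1 and 2 has $\omega(e^{-cM})\ge c$.

(a) Gaussian features with a fixed common correlation $\rho\in(0,1)$. Here $\alpha=(M-1)\rho/(1+(M-2)\rho)$, which increases to $1$.

(b) Unbiased Ising features with $J_{jk}=\alpha_0/M$, for any fixed $\alpha_0>1$.

(c) Certain Gaussian distributions with bounded condition number and at most six nonzero partial correlations per feature.

Parts (a) and (b), together with Theorem 2, give the thresholds stated in Section 2.4.

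*Proof.* (a) Write $X_i=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_i$ with independent standard normals. Use three bins: *high* above $\sqrt{1-\rho}$, *low* below $-\sqrt{1-\rho}$, and the rest. Let $B$ be the set where at least $M/4$ features are high and at least $M/4$ are low.

Given $\xi_0$, the features are independent and one of the two outer bins has probability below $0.16$. Hoeffding's inequality gives $\mu(B)\le e^{-M/62}$.

When $\xi_0$ exceeds a constant depending on $\rho$, each feature is high with probability at least $0.95$. By Markov's inequality and symmetry, there is $p>0$ independent of $M$ such that, with probability at least $p$, $X$ has at least $0.9M$ high features and $Z$ has at least $0.9M$ low ones.

On this event at least $0.8M$ features go from high to low. After $m$ of these have been switched, with $0.25M\le m\le0.55M$, the hybrid lies in $B$. Lemma 2 applies with $k=0.3M-1$.

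(b) This is the Curie–Weiss model. There is $m>0$ such that the mean of the features lies outside any fixed neighborhood of $\{-m,m\}$ with exponentially small probability [26]. Let $B$ be the set where the mean lies in $[-m/2,m/2]$.

With probability tending to $1/4$, the mean of $X$ is above this interval and the mean of $Z$ is below it. Each switch that changes a value moves the mean by $2/M$. Lemma 2 applies with $k=mM/2-1$.

(c) Take 3-regular expander graphs on $n$ vertices. For some fixed $\eta\in(0,1]$, every set of between $n/3$ and $2n/3$ vertices has at least $\eta n$ boundary edges. Give each vertex $u$ an independent standard normal feature $X_u$. Give each edge $uv$ the feature

$$X_{uv}=X_u+X_v+\zeta\xi_{uv},$$

where the $\xi_{uv}$ are independent standard normals and $\zeta>0$ is a constant chosen below. Then $M=5n/2$, and each feature has at most six nonzero partial correlations. The linear map defining $X$ and its inverse have norms bounded in terms of $\zeta$, so the condition number is bounded.

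Let $q$ clip a value to $[-1/\zeta,1/\zeta]$ and round it down to a multiple of $\zeta$. Its level sets are the bins. Say that $y$ *violates* the edge $uv$ if

$$|q(y_{uv})-q(y_u)-q(y_v)|>\sqrt\zeta.$$

Let $B$ be the set of points that violate at least $\eta n/2$ edges. Call an edge *bad* if $X$ or $Z$ violates it, or if one of its endpoints $u$ has $|q(X_u)-q(Z_u)|\le2\sqrt\zeta$.

The probability that an edge is bad tends to zero with $\zeta$. Fix $\zeta$ so that the expected number of bad edges is at most $\eta n/8$. Each underlying normal variable affects at most three edges. By the bounded differences inequality, there are fewer than $\eta n/4$ bad edges except with probability $e^{-c'n}$. In particular $\mu(B)\le e^{-c'n}$.

Suppose there are fewer than $\eta n/4$ bad edges. Consider an edge that is not bad and has exactly one endpoint switched. On its three features, the hybrid differs from $X$ or from $Z$ in just one vertex feature, so the hybrid violates the edge. Thus every hybrid with between $n/3$ and $2n/3$ switched vertices lies in $B$.

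At least $n/3-1$ vertex switches start from such hybrids. A vertex whose bin does not change has three bad edges, so there are at most $n/6$ such vertices. Lemma 2 applies with $k=n/6-1$. ∎

**Interventional SHAP on correlated pairs.** For the example in Section 2.1, let $B$ be the set where the average of the within-pair products is at most $0.8\rho$. Hoeffding's inequality gives $\mu(B)\le e^{-cM}$. Generate the uniform order from independent uniform switching times.

With probability $1/4$, we have $X_1\ne Z_1$ and feature 1 switches at a time $t\in[1/4,3/4]$. At that time the other pairs are independent, and their products have mean $\rho(t^2+(1-t)^2)\le5\rho/8$. So $Y^{1-}\in B$ with conditional probability $1-o(1)$, and (3) gives $\omega(e^{-cM})\ge1/4-o(1)$.

## Methods 5 Exactly realistic hybrids

Let $\mu$ have a strictly positive density $p$ with respect to a product measure. Listing features $i$ and $j$ first, define

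$$\mathrm{OR}_{ij}=\sup\frac{p(a,b,y)\,p(a',b',y)}{p(a,b',y)\,p(a',b,y)},\qquad Q_{ij}=\frac{\mathrm{OR}_{ij}-1}{\mathrm{OR}_{ij}+1},\qquad Q=\max_i\sum_{j\ne i}Q_{ij}.$$

The supremum is over all arguments, and $Q_{ij}=1$ if it is infinite.

**Theorem 4.** Suppose that $Q<1$. There is an ordering rule, with switching times in $(0,1)$ that are nondecreasing along the order, such that:

(a) for every fixed $t\in[0,1]$, the hybrid at time $t$ has law $\mu$;

(b) for all models $f,g$, all features $i$, and $k\in\{1,2\}$,

$$E|\phi_i(f,X)-\phi_i(g,X)|^k\le\frac4{1-Q}\,E|f(X)-g(X)|^k;$$

(c) if $\mu$ is a product distribution, the method is SHAP.

For any $\eta\in(0,1]$, Algorithm 2 samples from a rule whose hybrid at each fixed time has law at most $(1+\eta)\mu$, and which satisfies (b) with $4+6\eta$ in place of $4$. For fixed $Q$ it uses $O(M^3+M^2\log(1/\eta))$ evaluations of $p$, which need not be normalized.

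The distributions in Theorem 3(b) have $Q\le2\alpha_0$. So the bound $1$ on $Q$ cannot be replaced by any constant above $2$.

The proof runs a Gibbs sampler on whole schedules of switches. Each update removes one feature and reinserts it so that its conditional law is correct at all times at once.

### Methods 5.1 Reduction to signs

Draw independent fair signs $\sigma^0_i$. Store $X_i$ and $Z_i$ in a table $v$ by setting $v_i^{\sigma_i^0}=X_i$ and $v_i^{-\sigma_i^0}=Z_i$. For $\sigma\in\{+,-\}^M$, let $y(\sigma)=(v_i^{\sigma_i})_i$. Then $X=y(\sigma^0)$ and $Z=y(-\sigma^0)$. Given $v$, the vector $\sigma^0$ has law

$$\nu(\sigma)\propto p(y(\sigma))\,p(y(-\sigma)).$$

So any $\sigma$ with conditional law $\nu$ gives $y(\sigma)\sim\mu$. From now on we condition on $v$.

For a sign vector $s$ on the features other than $i$, define

$$\theta_i(s)=\nu(\sigma_i=+\mid\sigma_{-i}=s),\qquad m_i(s)=\nu(\sigma_{-i}=s)\,\theta_i(s)\big(1-\theta_i(s)\big).$$

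The odds ratios of $\nu$ are at most $\mathrm{OR}_{ij}^2$. Two probabilities whose odds differ by at most this factor differ by at most $Q_{ij}$. Thus flipping $s_j$ changes $\theta_i$ by at most $Q_{ij}$.

Since $\nu$ is even, $\theta_i(-s)=1-\theta_i(s)$. It follows that $|2\theta_i-1|\le Q$, and so $\min\nu\ge((1-Q)/2)^M$.

We need one identity. Fix $i\ne j$ and the signs $u$ of all other features. Let

$$\bar m(u)=m_j(+,u)+m_j(-,u),\qquad\theta_{ij}(u)=m_j(+,u)/\bar m(u),$$

where the first argument is the sign of feature $i$. For $s=(s_j,u)$,

$$\bar m(u)\big(\theta_i(s)-\theta_{ij}(u)\big)=s_j\,m_i(s)\big(\theta_j(+,u)-\theta_j(-,u)\big).\tag{10}$$

To check this, let $a,b,c,d$ be the $\nu$-masses of $(\sigma_i,\sigma_j)=(+,+),(+,-),(-,+),(-,-)$ with the other signs equal to $u$. Then $m_j(+,u)=ab/(a+b)$ and $m_j(-,u)=cd/(c+d)$. For $s_j=+$, both sides equal $\frac{ac}{a+c}\big(\frac a{a+b}-\frac c{c+d}\big)$. For $s_j=-$, both equal $-\frac{bd}{b+d}\big(\frac a{a+b}-\frac c{c+d}\big)$.

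In particular, $\theta_{ij}(u)$ lies between the two values $\theta_i(\pm,u)$.

### Methods 5.2 Reinserting one feature

A *schedule* consists of a starting sign vector, times $\tau_j\in(0,1)$, and an order along which the times are nondecreasing. Each sign flips exactly once, in that order. Let $\sigma(t)$ be the state at time $t$. Let $\xi_j$ be the state of the other features at the point in the order where $j$ flips.

**REINSERT$(i)$.** Delete feature $i$. The other features pass through states $s^0,\dots,s^{M-1}=-s^0$. Let $j_l$ be the feature that flips between $s^{l-1}$ and $s^l$, and let $u^l$ be the signs that these two states share. Form the sequence

$$(q_0,\dots,q_{2M-2})=\big(\theta_i(s^0),\ \theta_{ij_1}(u^1),\ \theta_i(s^1),\ \theta_{ij_2}(u^2),\ \dots,\ \theta_i(s^{M-1})\big).$$

By the remark after (10), its total variation is $T=\sum_l|\theta_i(s^l)-\theta_i(s^{l-1})|\le Q$. Make one of the following insertions.

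- *Attached.* For each $1\le r\le2M-2$, with probability $|q_r-q_{r-1}|$, place $i$ immediately before $j_l$ (if $r=2l-1$) or immediately after $j_l$ (if $r=2l$), at time $\tau_{j_l}$. It flips from $-$ to $+$ if $q_r>q_{r-1}$, and from $+$ to $-$ otherwise.
- *Free.* With probability $1-T$, give $i$ a uniform time and a fair random direction.

**Lemma 3.** Apply REINSERT$(i)$ to a random schedule whose times have densities at most $1/(1-Q)$.

1. The new times have densities at most $1/(1-Q)$.
2. For each fixed $t$, the state $\sigma(t)$ undergoes a Gibbs update of coordinate $i$ for $\nu$.
3. For each $j\ne i$, the state $\xi_j$ undergoes a Gibbs update of coordinate $i$ for the measure $m_j$.
4. Suppose that beforehand the law of $\sigma(t)$ is at most $A\nu$ for all $t$, and the law of $\xi_j$ is at most $Km_j$ for all $j\ne i$. Then afterwards the law of $\xi_i$ is at most $(4A+QK)m_i$.

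*Proof.* Given the old schedule, $i$ attaches to $j$ with probability at most $Q_{ij}$. So the new time has density at most $1+Q/(1-Q)$, which proves part 1.

Let $T_\uparrow$ and $T_\downarrow$ be the total increase and total decrease of the sequence $q$. Then $T_\uparrow+T_\downarrow=T$ and $T_\uparrow-T_\downarrow=q_{2M-2}-q_0=1-2q_0$. So feature $i$ starts at $+$ with probability

$$T_\downarrow+\frac{1-T}2=q_0.$$

At every point of the schedule, free insertions contribute $(1-T)/2$ to the probability of $+$. Passing the $r$th attached position adds $q_r-q_{r-1}$. So between attached positions $r$ and $r+1$, the probability of $+$ is $q_r$.

A fixed time $t$ almost surely differs from all the $\tau_j$. It then corresponds to an even $r$, where $q_r=\theta_i(\sigma(t)_{-i})$. The flip of $j_l$ corresponds to $r=2l-1$, where $q_r=\theta_{ij_l}(u^l)$. This proves parts 2 and 3.

For part 4, fix $s$. An insertion attached to $j$ gives $\xi_i=s$ only if the features other than $i$ and $j$ have signs $u=s_{-j}$ when $j$ flips. That event has probability at most $K\bar m(u)$. Exactly one of the two positions beside $j$ then gives $\xi_i=s$, and it is chosen with probability $|\theta_i(s)-\theta_{ij}(u)|$. By (10), attached insertions contribute at most

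$$K\sum_{j\ne i}Q_{ij}\,m_i(s)\le KQ\,m_i(s).$$

If the schedule visits $s$, the sequence $q$ runs from $q_0$ through $\theta=\theta_i(s)$ to $1-q_0$. Hence $T\ge|2\theta-1|$, and $1-T\le4\theta(1-\theta)$. Free insertions therefore contribute at most

$$4\theta(1-\theta)\int_0^1P(\sigma(t)_{-i}=s)\,dt\le4A\,m_i(s).\qquad∎$$

### Methods 5.3 Proof of Theorem 4

Start from a schedule with $\sigma(0)\sim\nu$ and independent uniform times. A *sweep* reinserts features $1,\dots,M$ in turn. Run $2n$ sweeps, and put

$$\eta_n=MQ^n\big(2/(1-Q)\big)^M.$$

**The hybrids converge.** By Lemma 3, $\sigma(0)$ keeps the law $\nu$, and each $\sigma(t)$ follows the Gibbs sampler for $\nu$. Couple this sampler to a stationary copy, using an optimal coupling at each update. After coordinate $i$ is updated, its probability of disagreement is at most $Q$ times the largest such probability beforehand.

After $n$ sweeps the total variation distance is thus at most $MQ^n$. From then on, the law of each $\sigma(t)$ is at most $A\nu$, where $A=1+\eta_n$.

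**The switching states converge.** After $n$ sweeps, the law of each $\xi_j$ is trivially at most $(2/\min\nu)\,m_j$, because $m_j\ge\frac12\min\nu$. A Gibbs update for $m_j$ preserves any bound of this form. By part 4 of Lemma 3, each further sweep multiplies the excess of the largest constant over $4A/(1-Q)$ by at most $Q$. After $2n$ sweeps,

$$P(\xi_j=s)\le Km_j(s)\quad\text{for all }j\text{ and }s,\qquad K=\frac{4+6\eta_n}{1-Q}.\tag{11}$$

**The error bound.** The final starting vector has law $\nu$, so we may identify it with $\sigma^0$. The conditional law of the schedule given $(X,Z)$ is then an ordering rule, with $\{Y^{i-},Y^{i+}\}=\{y(+,\xi_i),y(-,\xi_i)\}$.

Let $h=f-g$ and $h_\pm=h(y(\pm,s))$. For $k\in\{1,2\}$ and $\theta\in[0,1]$,

$$\theta(1-\theta)|h_+-h_-|^k\le\theta|h_+|^k+(1-\theta)|h_-|^k.$$

Jensen's inequality and (11) give

$$E|\phi_i(h,X)|^k\le K\,E_v\sum_sm_i(s)|h_+-h_-|^k\le K\,E_v\sum_\sigma\nu(\sigma)|h(y(\sigma))|^k=K\,E|h(X)|^k.$$

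**The exact rule.** The pair $(v,\sigma(0))$ has the same law for every $n$, and schedules with times in $[0,1]$ form a compact set. So the joint laws of $v$ and the schedule converge weakly along a subsequence. The bound on the densities of the times passes to the limit, so the limiting times have no atoms.

The bounds on the laws of $(v,\sigma(t))$ and $(v,\xi_j)$ therefore pass to the limit too, with $A=1$ and $K=4/(1-Q)$. A probability law that is at most $\nu$ equals $\nu$. This proves (a), and the calculation above proves (b).

If $\mu$ is a product distribution, then $\nu$ is uniform and every insertion is free. The order is then uniform, which proves (c).

**Sampling.** It remains to sample the schedule after $2n$ sweeps, conditioned on its starting vector being $\sigma^0$.

**Algorithm 2** (scheduled ordering for $x$ and $z$).

1. Build $v$ and $\sigma^0$. Choose $n\ge1$ with $\eta_n\le\eta$.
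2. From $\sigma^0$, run $2n$ Gibbs sweeps for $\nu$ in the order $M,\dots,1$. Record every state and reverse the record.
3. Start a schedule at the first state of the reversed record, with independent uniform times.
4. Run $2n$ sweeps of REINSERT. Condition each insertion to produce the next starting vector in the record.
5. Return the order.

Each Gibbs update is reversible for $\nu$. So step 2 samples the history of starting vectors, conditioned on the last one. In REINSERT, the law of the new starting sign depends only on the current starting vector. The joint law of the process thus factors into the law of that history and the conditioned insertions of step 4, as required.

**Complexity analysis.** Each reinsertion needs ratios of $\nu$ among $2M$ sign vectors, so it uses $O(M)$ evaluations of $p$. There are $2nM$ reinsertions, and for fixed $Q$ it suffices to take $n=O(M+\log(1/\eta))$. ∎
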